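# Local Elimination Methods for Non-Hermitian Linear Systems with Piecewise Smooth Stencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the arithmetic cost of solving linear systems given by bounded block stencils on a uniform grid with $N=n^d$ points. The coefficients are assumed smooth off a set of hypersurface size, on which they are arbitrary. We prove that every such system with $\|A^{-1}\|\le K$ can be solved in $O((N+Kn^{d-1})n^{\varepsilon})$ operations per digit, for every $\varepsilon>0$. No ellipticity, hyperbolicity, or nondegeneracy of the symbol is required. In particular, shifted skew-Hermitian systems of this kind, which are the bottleneck of the Hermitian/skew-Hermitian splitting iteration, have almost linear cost for relative shifts down to order $1/n$. If the Hermitian part is given as a product $C^*C$ of such stencils, its contribution to $K$ can be replaced by a square root. As an application, centered differences for convection-diffusion equations in skew-symmetric form, with a smooth velocity field on a Lipschitz domain, are solved in $O(N^{1+\varepsilon})$ operations per digit. This holds uniformly for Péclet numbers between $0$ and $n^2$, provided some smooth function decreases strictly along the flow. The results are asymptotic and assume exact arithmetic.

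**Key words.** non-Hermitian matrix, skew-Hermitian matrix, splitting, computational complexity, difference operators, convection-diffusion equation

**AMS subject classifications.** 65F10, 65N22, 65T50, 65Y20

## 1. Introduction

Consider a nonsingular system of linear equations

$$Ax=b \tag{1.1}$$

produced by a difference scheme on a grid with $N=n^d$ points. Write

$$A=H+S,\qquad H=\tfrac12(A+A^*),\qquad S=\tfrac12(A-A^*).$$

For positive definite $H$, Bai, Golub, and Ng [2] introduced the Hermitian/skew-Hermitian splitting (HSS) iteration, which alternates between solves with $\alpha I+H$ and $\alpha I+S$. With a suitable shift $\alpha$ it needs $O(\sqrt{\kappa(H)})$ steps per digit, whatever $S$ may be.

This bound leaves the total work undetermined. For three-dimensional convection-diffusion with constant coefficients, fast transforms are available, and the work is $O(n^4\log n)$ [2, section 4]. For variable coefficients the half-steps were solved iteratively. Under strong convection, the number of inner iterations for $\alpha I+S$ grew roughly like $n$ [2, Table 10]. It is therefore natural to ask whether the shifted skew-Hermitian system, or even (1.1) itself, can be solved in almost linear work.

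We give a bound that does not depend on the type of the underlying equation. Let $A$ be a bounded block stencil whose coefficients are smooth away from boundaries and interfaces (Definition 4.1), and let $\|A^{-1}\|\le K$. Then, for every $\varepsilon>0$, the system (1.1) can be solved in

$$O\big((N+Kn^{d-1})\,n^{\varepsilon}\big) \tag{1.2}$$

operations per digit (Theorem 4.2). The corresponding bound for the conjugate gradient method on the normal equations is $O(KN)$. Thus the condition number is multiplied by the surface of the grid instead of its volume, and the work is almost linear when $K=O(n)$.

If $H=C^*C$ and $S=sS_0$, where $C$ and $S_0$ are stencils of the same kind, then $K$ in (1.2) can be replaced by $\sqrt K+sK$ (Theorem 4.3). Under the conditions on the flow stated in Theorem 5.1, this gives almost linear work for centered convection-diffusion schemes, from pure diffusion up to mesh Reynolds numbers of order $n$.

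These results rest on a fast solver for $n^{-2}I+A^*A$, whose outline is as follows.

**The local elimination method.** *Approximate the coefficients by piecewise polynomials, and cover the grid by overlapping patches of side about $\sqrt n$.*

1. *On each patch away from the interfaces, compute most of the windowed Fourier coefficients of the solution directly from nearby values of the right-hand side.*
2. *Find the remaining unknowns by about $\sqrt n$ steps of a preconditioned Chebyshev iteration, treating the patches at the interfaces recursively.*

The main point is that step 1 leaves only about $N/\sqrt n$ unknowns, however degenerate the stencil is. The symbol may be singular on a set of full measure, as happens for a convection operator where the fluid is at rest. Its eigenvalues may also cross in any manner. We therefore do not select unknowns by the size of the symbol. We reduce the system to scalar equations by exact elimination in the ring of difference operators, and we retain the points at which a scalar symbol has a large *logarithmic derivative*. A polynomial has few such points.

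Several kinds of earlier work are relevant. The methods of Concus and Golub [9] and Widlund [18] use solves with $H$, and their iteration bound for convection-diffusion is proportional to the Péclet number. Chen and Wei [7] obtain a square-root dependence on the Hermitian part without Hermitian solves, but each of their steps costs at least $N$ operations. Randomized nearly linear solvers exist for directed Laplacians [8] and M-matrices [1]. Centered differences leave these classes when the mesh Reynolds number is large.

The closest work in technique concerns the Helmholtz equation. Brandt and Livshits [3] use oscillatory coarse spaces. Chaumont-Frelet, Dolean, and Ingremeau [5] show that, in smooth media and for suitable sources, wave packets near the characteristic set save half a dimension in the number of unknowns. A discrete parametrix away from that set is constructed in [6]. Fast solvers include sweeping preconditioners [12], butterfly methods for caustic-free media [16], and HSS iterations for the damped equation [10]. These methods use the particular structure of wave equations, and we know of no published bound of the form (1.2) for general stencils.

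We also use several classical ideas. Reduction to interface unknowns underlies the capacitance matrix method [4]. Noncommutative elimination is due to Ore [17], and we obtain it by a dimension count as in [15]. The condition on logarithmic derivatives is a discrete form of Hörmander's hypoellipticity condition [14]. The windowed Fourier expansion is that of [11].

The paper is arranged as follows. Section 2 analyzes the local elimination, and section 3 the iteration for the remaining unknowns. Section 4 proves the main complexity bounds. Section 5 applies them to the convection-diffusion equation, and section 6 discusses their limits. A lemma on inexact Chebyshev iteration is proved in the appendix.

## 2. Analysis of the local elimination

For grid points, $|y|$ denotes the maximum norm, and distances are measured in this norm. The Euclidean and spectral norms are denoted by $\|\cdot\|$. A *cube* is a product of $d$ integer intervals of equal length, and $e_j$ is the $j$th unit vector.

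Fix integers $p,\rho\ge1$ and $k\ge2$, and a number $\Lambda\ge 1$. Let $\Omega$ be a cube of side $n$, and let $\partial\Omega$ consist of its points within distance $\rho$ of its complement. A *stencil matrix* acts on functions $x:\Omega\to\mathbb C^p$ by

$$(Ax)(y)=\sum_{|m|\le\rho}a_m(y)\,x(y+m),\qquad \|a_m(y)\|\le\Lambda, \tag{2.1}$$

where $a_m(y)=0$ unless $y$ and $y+m$ both lie in $\Omega$. Grid functions are extended by zero.

We count exact arithmetic operations and comparisons. Values of elementary functions, and of the fixed window $\varphi$ below, have unit cost. Constants in $O(\cdot)$ and $\lesssim$ may depend on $d,p,\rho,k,\Lambda$ and on fixed exponents such as $\varepsilon$, but not on $n$, $A$, or $b$. We may always assume that $n$ is large, since systems of bounded order can be solved directly.

**Definition 2.1.** *Let $\partial\Omega\subset\Gamma\subset\Omega$. A stencil matrix is piecewise polynomial with singular set $\Gamma$ if, on every cube contained in $\Omega\setminus\Gamma$, each $a_m$ is a polynomial of degree less than $k$ and satisfies $\|a_m(y)-a_m(y')\|\le\Lambda|y-y'|/n$.*

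Let $\mathcal N_t(\Gamma)$ be the number of tiles $t(j+[0,1)^d)$, $j\in\mathbb Z^d$, that meet $\Gamma$. We measure the singular set by

$$\mu(\Gamma)=\sum_{t=1,2,4,\ldots\le n}t^{d-1}\mathcal N_t(\Gamma).$$

We abbreviate this to $\mu$. Since $\Gamma\supset\partial\Omega$, we have $\mu\ge n^{d-1}$.

In sections 2 and 3, $A$ is piecewise polynomial, and we solve

$$Bx=b,\qquad B=n^{-2}I+A^*A. \tag{2.2}$$

Let $\ell$ be the power of two with $\sqrt n\le\ell<2\sqrt n$. The *patches* are those cubes

$$Y_z=z+\{-\ell,\ldots,\ell-1\}^d,\qquad z\in\ell\mathbb Z^d,$$

that meet $\Omega$. A patch, and its center $z$, are called *near* if $\operatorname{dist}(z,\Gamma)\le2\ell$, and *far* otherwise. The number $N_{\rm near}$ of near patches satisfies

$$N_{\rm near}\lesssim\mathcal N_\ell(\Gamma)\le\mu\,\ell^{1-d}. \tag{2.3}$$

For far $z$, the cube $|y-z|\le2\ell$ lies in $\Omega\setminus\Gamma$, so the $a_m$ are polynomials on it. These polynomials are found by interpolation in $O(1)$ operations. They are the same for two adjacent far centers, because the two cubes overlap in more than $k$ points in each direction.

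Fix a real function $\varphi\in C_c^\infty((-\frac34,\frac34)^d)$ with $\sum_{j\in\mathbb Z^d}\varphi(\cdot-j)^2=1$, and put $\varphi_z(y)=\varphi((y-z)/\ell)$. On each far patch we use the orthonormal basis

$$\chi_\xi(y)=(2\ell)^{-d/2}e^{\mathrm i\xi\cdot y},\qquad \xi\in\frac{\pi}{\ell}\{0,\ldots,2\ell-1\}^d.$$

We first derive a scalar equation for each component of the solution. Let $(\tau^m\psi)(y)=\psi(y+m)$, and let $\mathcal D_\nu$ be the space of scalar difference operators spanned by

$$y^\beta\tau^m,\qquad \beta,m\in\{0,\ldots,\nu\}^d.$$

Its dimension is $(\nu+1)^{2d}$.

**Lemma 2.2.** *There is an integer $\nu=\nu(d,p,\rho,k)$ with the following property. For every far $z$ and every $i\in\{1,\ldots,p\}$, there are a nonzero $Q\in\mathcal D_\nu$ and a column $G$ of $p$ polynomial difference operators of bounded degree and range such that*

$$BG\psi=(Q\psi)\,e_i\quad\text{for every scalar }\psi\text{ supported in }Y_z. \tag{2.4}$$

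*They can be computed in $O(1)$ operations, and they can be chosen the same for adjacent far centers.*

*Proof.* Extend the polynomial coefficients at $z$ to all of $\mathbb Z^d$, and let $\mathfrak B$ be the operator formed from them as in (2.2). It has range at most $2\rho$ and degree less than $2k$. It agrees with $B$ on functions supported within distance $3\ell/2$ of $z$.

Choose $\nu_0$ so large that, with $\nu=\nu_0+4\rho+2k$,

$$p(\nu_0+1)^{2d}>(p-1)(\nu+1)^{2d}. \tag{2.5}$$

If the entries of $G$ belong to $\tau^{(2\rho,\ldots,2\rho)}\mathcal D_{\nu_0}$, then those of $\mathfrak BG$ belong to $\mathcal D_\nu$. Require all entries of $\mathfrak BG$ except the $i$th to vanish. By (2.5), this homogeneous linear system has more unknowns than equations, so it has a solution $G\ne0$. Let $Q$ be the remaining entry. Then (2.4) holds for large $n$.

Suppose that $Q=0$. Since $B$ is nonsingular, $G\psi=0$ for every $\psi$ supported in $Y_z$. Taking unit impulses for $\psi$, we see that each polynomial coefficient of $G$ vanishes on a cube of side $2\ell$. Hence $G=0$, a contradiction.

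The homogeneous system has bounded order and depends only on $\mathfrak B$ and $i$. Solving it by a fixed elimination rule gives the last assertion. ∎

Write $Q=\sum Q_{\beta m}y^\beta\tau^m$. Its rescaled symbol is the nonzero polynomial in $2d$ variables

$$F(\zeta',\zeta'')=\sum_{\beta,m}Q_{\beta m}(\ell\zeta')^\beta(\zeta''/\ell)^m.$$

With a pair $(z,\xi)$, where $z$ is far, we associate the point

$$\zeta=(z/\ell,\ \ell\omega),\qquad \omega=(e^{\mathrm i\xi_1},\ldots,e^{\mathrm i\xi_d}).$$

Let $w$ be a fixed positive power of $n$, to be chosen in section 3. We call $(z,\xi)$ *good* if each of the $p$ polynomials $F$ belonging to $z$ satisfies

$$F(\zeta)\ne0,\qquad |\partial^\beta F(\zeta)|\le w^{-1}|F(\zeta)|\quad\text{for all }\beta\ne0. \tag{2.6}$$

Otherwise the pair is *bad*. Testing a pair takes $O(1)$ operations.

**Lemma 2.3.** *The number of bad pairs is $O(w\mu\ell)$.*

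*Proof.* It suffices to treat one index $i$. By a derivative of $F$ we mean any partial derivative, including $F$ itself. Call $\zeta$ *exceptional in direction $j$* if the restriction of some derivative of $F$ to the $j$th complex coordinate line through $\zeta$ is not identically zero and has a root within distance $\nu w$ of $\zeta_j$.

Suppose that $\zeta$ is exceptional in no direction, and let $F_1$ be a derivative of $F$ that is not the zero polynomial. We claim that $F_1(\zeta)\ne0$. Otherwise, choose $\beta$ of least order with $\partial^\beta F_1(\zeta)\ne0$, and choose $j$ with $\beta_j>0$. Then $\partial^{\beta-e_j}F_1$ has a simple root at $\zeta$ along the $j$th coordinate line, which is excluded.

The restrictions of $F_1$ to the coordinate lines through $\zeta$ are therefore nonzero. Each has at most $\nu$ roots, all at distance more than $\nu w$ from the corresponding coordinate of $\zeta$. Taking logarithmic derivatives gives

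$$|\partial_jF_1(\zeta)|\le w^{-1}|F_1(\zeta)|.$$

Repeated use of this inequality proves (2.6).

It remains to count the exceptional points. Each coordinate of $\zeta$ ranges either over integers or over $2\ell$ equally spaced points on a circle of radius $\ell$. In both cases a disk of radius $\nu w$ contains $O(w)$ admissible values. Hence a coordinate segment along which $F$ stays the same polynomial contains $O(w)$ points that are exceptional in its direction.

In the $\xi$-directions there are $O(\ell^{d-1})$ lines for each far patch, and thus $O(N/\ell)$ in all. In the $z$-directions we use maximal runs of consecutive far centers. The polynomial $F$ stays the same along a run, and every run is followed by a near center. So there are at most $dN_{\rm near}$ runs for each of the $(2\ell)^d$ frequencies. The number of bad pairs is therefore

$$O\big(w(N/\ell+\ell^dN_{\rm near})\big).$$

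The result follows from (2.3) and $N/\ell\le n^{d-1}\ell\le\mu\ell$. ∎

**Lemma 2.4.** *Let $x$ solve (2.2), and let $c>0$. The coefficients $\langle\varphi_zx_i,\chi_\xi\rangle$, for all good pairs $(z,\xi)$ and all $i$, can be computed from $b$ with total error $O(n^{-c}\|b\|)$ in $O(N\log n)$ operations.*

*Proof.* Put $u=(y-z)/\ell$, and define

$$\nabla_jf(u)=\ell\,\big(f(u+e_j/\ell)-f(u)\big).$$

On a function $\chi_\xi(y)f(u)$, the shift in direction $j$ acts on the factor $f$ as $\omega_j(I+\nabla_j/\ell)$. Taylor's formula for the polynomial $F$ thus gives the exact identity

$$Q(\chi_\xi f)=\chi_\xi\sum_{\beta,\gamma}\frac{\partial_{\zeta'}^\beta\partial_{\zeta''}^\gamma F(\zeta)}{\beta!\,\gamma!}\,\omega^\gamma u^\beta\nabla^\gamma f
=\chi_\xi F(\zeta)(I-R)f.$$

By (2.6), $R$ is a combination of boundedly many operators $u^\beta\nabla^\gamma$, with coefficients of modulus at most $1/w$.

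We have $\|\nabla_jf\|_{C^t}\le\|f\|_{C^{t+1}}$, and $\nabla_j$ enlarges supports by at most $1/\ell$. Consequently, for fixed $J$ and large $n$, the functions $R^j\varphi$, $j\le J$, are supported in $(-1,1)^d$, and

$$\|R^J\varphi\|_\infty\lesssim w^{-J}.$$

Define

$$\psi=\frac{\chi_\xi}{F(\zeta)}\sum_{j=0}^{J-1}(R^j\varphi)(u).$$

Then $\psi$ is supported in $Y_z$, and $Q\psi=\chi_\xi(\varphi-R^J\varphi)(u)$. Since $B$ is Hermitian, (2.4) yields

$$\langle G^*b,\psi\rangle=\langle x,BG\psi\rangle=\langle x_i,Q\psi\rangle
=\langle\varphi_zx_i,\chi_\xi\rangle+O(w^{-J}\|x\|). \tag{2.7}$$

There are $O(N)$ coefficients, and $\|x\|\le n^2\|b\|$. A sufficiently large constant $J$ therefore gives the required accuracy.

To evaluate the left side of (2.7), observe that $\psi/\chi_\xi$ is a linear combination of the functions $u^\beta\varphi(u+m/\ell)$, with $\beta$ and $m$ in a fixed finite set. Only the coefficients of this combination depend on $\xi$, and they take $O(1)$ operations per pair. Thus $O(1)$ fast Fourier transforms (FFTs) of the functions $(G^*b)(y)\,u^\beta\varphi(u+m/\ell)$ give all the required values on one patch. Summing over the patches proves the operation count. ∎

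We remark that no quantitative lower bound on $F(\zeta)$ was used, because (2.4) is exact. This is why degenerate symbols cause no difficulty.

## 3. The reduced iteration

We now embed (2.2) in a system whose unknowns include the coefficients of Lemma 2.4. Consider families $X=(X_z)$, where $X_z$ is a function on $Y_z\cap\Omega$, and define

$$Ex=(\varphi_zx)_z,\qquad E^*X=\sum_z\varphi_zX_z,\qquad \Pi=I-EE^*.$$

Then $E^*E=I$ and $\Pi E=0$.

For near $z$, let $A_z$ be the restriction of $A$ to functions supported in $Y_z\cap\Omega$. For far $z$, let $A_z$ be the periodic stencil on $Y_z$ with the constant coefficients $a_m(z)$. Put $\eta=1/(4\ell)$ and $\theta=4\ell/n\le1$, and set

$$\mathbf D=\operatorname{diag}_z\,(\eta^2I+A_z^*A_z),\qquad
\mathbf B=EBE^*+\theta^2\,\Pi\mathbf D\Pi.$$

If $x$ solves (2.2), then $X=Ex$ solves

$$\mathbf BX=Eb. \tag{3.1}$$

**Lemma 3.1.** *In the ordering of Hermitian matrices, $\theta^2\mathbf D\lesssim\mathbf B\lesssim\mathbf D$.*

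*Proof.* The window $\varphi_z$ varies by $O(\eta)$ across a stencil. On a far patch, we also have $\|a_m(y)-a_m(z)\|\lesssim\ell/n\lesssim\eta$. Since $\varphi_z$ vanishes near the edge of $Y_z$, the periodic continuation has no effect on the following expressions. For both kinds of patches we obtain

$$\|A\varphi_zv-\varphi_zA_zv\|\lesssim\eta\|v\|,\qquad
\|A_z\varphi_zx-\varphi_zAx\|\lesssim\eta\,\big\|x|_{Y_z}\big\|.$$

Let $|||x|||^2=\eta^2\|x\|^2+\|Ax\|^2$, and let subscripts denote energy norms. Summing over the patches, which have bounded overlap, gives

$$|||E^*X|||\lesssim\|X\|_{\mathbf D},\qquad \|Ex\|_{\mathbf D}\lesssim|||x|||.$$

In particular, $\|\Pi X\|_{\mathbf D}\lesssim\|X\|_{\mathbf D}$. Since $\theta\eta=1/n$, we also have $\theta\,|||x|||\le\|x\|_B\le|||x|||$. Therefore

$$\|X\|_{\mathbf B}^2=\|E^*X\|_B^2+\theta^2\|\Pi X\|_{\mathbf D}^2\lesssim\|X\|_{\mathbf D}^2$$

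and

$$\theta\|X\|_{\mathbf D}\le\theta\|EE^*X\|_{\mathbf D}+\theta\|\Pi X\|_{\mathbf D}\lesssim\|X\|_{\mathbf B}.\qquad∎$$

We use Fourier coordinates on the far patches and grid values on the near patches. Let $X_1$ collect the coordinates of the good pairs. Let $X_2$ collect the others, namely those of the bad pairs and of all near patches. By Lemma 2.3 and (2.3), $X_2$ has $O(w\mu\ell)$ entries.

Once $X_1$ is known from Lemma 2.4, the system (3.1) reduces to

$$\mathbf B_{22}X_2=(Eb)_2-\mathbf B_{21}X_1. \tag{3.2}$$

Lemma 3.1 passes to principal submatrices:

$$\theta^2\mathbf D_{22}\lesssim\mathbf B_{22}\lesssim\mathbf D_{22}. \tag{3.3}$$

We solve (3.2) by Chebyshev iteration with the preconditioner $\mathbf D_{22}$, and we return $x=E^*X$. The next two lemmas describe the operations in one step of this iteration.

**Lemma 3.2.** *Let $c>0$. After $O(N\log n)$ preliminary operations, a product $\mathbf B_{22}V$ can be computed with error $O(n^{-c}\|V\|)$ in $O(w^{2d+1}\mu\ell)$ operations.*

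*Proof.* The matrix $\mathbf B$ couples only patches whose centers are at most $2\ell$ apart. We treat each input patch $z$ separately.

If a near center lies within distance $2\ell$ of $z$, we apply the definition of $\mathbf B$ directly, using FFTs. By (2.3), all such patches together cost $O(\mu\ell\log n)$.

Otherwise, all the patches involved are far. The $(z',z)$ block of $EE^*$ is multiplication by $\varphi_{z'}\varphi_z$. If $b_m$ denotes the stencil coefficients of $B$, the corresponding block of $EBE^*$ is

$$\sum_{|m|\le2\rho}\varphi_{z'}(y)\,b_m(y)\,\varphi_z(y+m)\,\tau^m.$$

Because of the windows, $\tau^m$ may be taken to be the cyclic shift on $Y_z$. These shifts and the far blocks of $\mathbf D$ do not couple different frequencies.

Each remaining factor is multiplication by a function $f((y-z)/\ell)$ supported inside both patches. All derivatives of $f$ are bounded uniformly in $n$. Indeed, $b_m$ is a polynomial of bounded degree that is bounded on $Y_z$, so its coefficients in the variable $(y-z)/\ell$ are bounded. In Fourier coordinates the multiplication has the entries

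$$(2\ell)^{-d}\sum_y f\big((y-z)/\ell\big)\,e^{\mathrm i(\xi-\xi')\cdot y}.$$

They depend only on $\xi-\xi'$ and are precomputed by an FFT. Summation by parts bounds them by $O((1+\ell|\xi-\xi'|)^{-j})$ for every $j$, where the difference is taken modulo $2\pi$.

Discarding the entries with $\ell|\xi-\xi'|>w$ thus causes an error $O(n^{-c})$. Each term of $\mathbf B$ contains at most two such multiplications, so the work is $O(w^{2d})$ per input entry. There are $O(w\mu\ell)$ input entries. ∎

The matrix $\mathbf D_{22}$ has one block of order $p$ for each bad pair, and one block $\eta^2I+A_z^*A_z$ for each near patch. The latter blocks are smaller instances of the original problem.

**Lemma 3.3.** *For each near $z$, a system with matrix $\eta^2I+A_z^*A_z$ reduces to a problem of the form (2.2) on a cube of side $4\ell$, with the same constants $p,\rho,k,\Lambda$. The singular sets $\Gamma_z$ of these problems satisfy*

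$$\sum_{z\text{ near}}\mu(\Gamma_z)\lesssim\mu\log n.$$

*Proof.* Pad $A_z$ with zeros to a square matrix on $\Omega_z=z+\{-2\ell,\ldots,2\ell-1\}^d$. This only appends a multiple of the identity to $\eta^2I+A_z^*A_z$, and $\eta$ is the reciprocal of the side of $\Omega_z$. The stencil coefficients are $a_m(y)1_{Y_z}(y+m)$.

Let $\Gamma_z$ be the union of $\Gamma\cap\Omega_z$, $\partial\Omega_z$, and the set of points within distance $\rho$ of $\partial Y_z$. A cube in $\Omega_z\setminus\Gamma_z$ lies either in $\Omega\setminus\Gamma$ or outside $\Omega$, and $1_{Y_z}(y+m)$ is constant on it. Hence Definition 2.1 is satisfied.

For $t\le4\ell$, a tile of side $t$ meets $O(1)$ of the cubes $\Omega_z$. The sets $\Gamma\cap\Omega_z$ therefore contribute $O(\mu)$ to the sum. The added faces contribute $O(N_{\rm near}\ell^{d-1}\log n)$, and (2.3) completes the proof. ∎

**Computational complexity.** We can now bound the work of the whole method.

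**Theorem 3.4.** *Let $A$ be piecewise polynomial with singular set $\Gamma$ on a cube of side $n$. For all $\varepsilon,c>0$, the vector $(n^{-2}I+A^*A)^{-1}b$ can be computed with error $O(n^{-c}\|b\|)$ in $O(\mu(\Gamma)\,n^{1+\varepsilon})$ operations.*

*Proof.* Call $\sigma>0$ *admissible* if the assertion holds with $\varepsilon=\sigma$ for every $c$. Lemma A.1 with the identity as preconditioner gives the cost $O(Nn\log n)$. Since $\mu\ge n^{d-1}$, the exponent $2$ is admissible. It suffices to show that $2\sigma/3$ is admissible whenever $\sigma$ is.

Take $w=n^{\sigma/(4d+2)}$. Compute $X_1$ by Lemma 2.4, and form the right-hand side of (3.2) using FFTs. Solve (3.2) by Lemma A.1. By (3.3), this takes $O((n/\ell)\log n)$ steps. For the near blocks of $\mathbf D_{22}$, use Lemma 3.3 and the method with exponent $\sigma$. Table 1 lists the work.

**Table 1.** *Work in the local elimination method.*

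| Operation | Work per call | Number of calls |
|---|---|---|
| Setup, $X_1$, right-hand side of (3.2), $E^*X$ | $O(N\log n)$ | $1$ |
| Product with $\mathbf B_{22}$ | $O(w^{2d+1}\mu\ell)$ | $O((n/\ell)\log n)$ |
| Far blocks of $\mathbf D_{22}^{-1}$, vector updates | $O(w\mu\ell)$ | $O((n/\ell)\log n)$ |
| Near blocks of $\mathbf D_{22}^{-1}$ | $O(\mu\ell^{1+\sigma}\log n)$ | $O((n/\ell)\log n)$ |

Since $N\le\mu n$ and $\ell<2\sqrt n$, the total is

$$O(\mu n^{1+\sigma/2}\log^2n)=O(\mu n^{1+2\sigma/3}).$$

It remains to check the accuracy. The matrices $\mathbf B$ and $\mathbf D$ have norms $O(1)$, while $\mathbf B_{22}^{-1}$ and $\mathbf D_{22}^{-1}$ have norms $O(n^2)$. An error in $X_1$ is thus amplified by at most $O(n^2)$. Lemmas 2.4 and 3.2 allow errors $O(n^{-c'})$ for any fixed $c'$. So do the near solves, because $4\ell\ge\sqrt n$. By Lemma A.1, a sufficiently large $c'$ gives the required error. ∎

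## 4. Complexity for piecewise smooth stencils

From now on $\Omega=\{1,\ldots,n\}^d$.

**Definition 4.1.** *A stencil matrix is piecewise $C^k$ if there is a set $\Gamma$, with $\partial\Omega\subset\Gamma\subset\Omega$, such that the following hold.*

1. *$\mathcal N_t(\Gamma)\le\Lambda(n/t)^{d-1}$ for $t=1,2,4,\ldots\le n$.*
2. *On each nearest-neighbor connected component of $\Omega\setminus\Gamma$,*
$$\|a_m(y)-f_m(y/n)\|\le\Lambda/n,$$
*where the matrix functions $f_m$ may depend on the component and satisfy $\|f_m\|_{C^k([0,1]^d)}\le\Lambda$.*

The first condition holds for the grid points within a bounded number of cells of finitely many fixed Lipschitz hypersurfaces in the unit cube. The bounded entries on $\Gamma$ are arbitrary, so they may express any local boundary or transmission conditions. An irregular domain is included by placing the identity outside it.

We assume that $\Gamma$ is given and that the $f_m$ and their derivatives can be evaluated at unit cost. The definition is also used for stencils with rectangular blocks. To *solve to tolerance* $\mathrm{tol}\in(0,\frac12]$ means to compute $\tilde x$ with $\|b-A\tilde x\|\le\mathrm{tol}\,\|b\|$.

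**Theorem 4.2.** *Let $A$ be a nonsingular piecewise $C^k$ stencil matrix, and let a bound $K\ge\|A^{-1}\|$ be given. For every $\varepsilon>0$, a deterministic algorithm solves (1.1), for arbitrary $b$, to tolerance $\mathrm{tol}$ in*

$$O\big((N+Kn^{d-1})\,n^{1/k+\varepsilon}\log(1/\mathrm{tol})\big)$$

*operations.*

*Proof.* If $K\ge n^{2d+1}$, Gaussian elimination meets the bound. Assume therefore that $K<n^{2d+1}$.

Cut $\Omega$ into cells by coordinate hyperplanes with spacing $\lfloor n^{1-1/k}\rfloor$, and add these hyperplanes to $\Gamma$. The resulting set $\tilde\Gamma$ satisfies

$$\mu(\tilde\Gamma)\lesssim n^{d-1+1/k}\log n.$$

Off $\tilde\Gamma$, replace each coefficient by the Taylor polynomial of degree $k-1$ of the appropriate $f_m$, taken at a corner of the cell. Leave the coefficients on $\tilde\Gamma$ unchanged. This gives a piecewise polynomial stencil $\tilde A$, with $\Lambda$ enlarged by a constant factor, and $\|A-\tilde A\|\lesssim1/n$.

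It follows that $\tilde B=n^{-2}I+\tilde A^*\tilde A$ is bounded above and below by constant multiples of $n^{-2}I+A^*A$. Since $I\le K^2A^*A$, we obtain

$$(1+K/n)^{-2}\tilde B\lesssim A^*A\lesssim\tilde B.$$

Apply Lemma A.1 to $A^*Ax=A^*b$ with the preconditioner $\tilde B$, using Theorem 3.4 for the products with $\tilde B^{-1}$. In $O((1+K/n)\log n)$ steps, each of cost $O(Nn^{1/k+\varepsilon/2})$, we obtain a vector with residual at most $\|b\|/2$. Repeating this on the residual $\lceil\log_2(1/\mathrm{tol})\rceil$ times proves the theorem. ∎

If the stencil is piecewise $C^k$ for every $k$, with $\Lambda$ depending on $k$, then Theorem 4.2 gives (1.2).

For diffusion problems $K$ is of order $n^2$, and (1.2) is not almost linear. The Hermitian/skew-Hermitian splitting removes this loss.

**Theorem 4.3.** *Let $A=H+S$ be nonsingular, with $H=C^*C$ and $S=sS_0$. Here $s\ge0$, and $C$ and $S_0=-S_0^*$ are given piecewise $C^k$ stencil matrices. Let $K\ge\|A^{-1}\|$ be given. For every $\varepsilon>0$, the system (1.1) can be solved to tolerance $\mathrm{tol}$ in*

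$$O\Big(\big(N+(\sqrt K+sK)\,n^{d-1}\big)\,n^{1/k+\varepsilon}\log(1/\mathrm{tol})\Big)$$

*operations, with a constant independent of $s$.*

*Proof.* If $s>1$, divide the system by $s$. This replaces $(C,s,K)$ by $(C/\sqrt s,1,sK)$, and $sK\gtrsim1$ because $\|A\|\lesssim s$. It is therefore enough to treat $s\le1$. Then $\|A\|\lesssim1$, and we may assume $K\ge1$. We may also assume $K\le n^{4d+2}$, since otherwise Gaussian elimination suffices.

Put $\gamma=\min\{\sqrt K,1/s\}\ge1$, and consider the mixed form

$$\mathcal A=\begin{pmatrix}\gamma S&C^*\\-C&\gamma^{-1}I\end{pmatrix}.$$

This is a piecewise $C^k$ stencil matrix with constants independent of $s$ and $\gamma$. Its singular set is the union of the two given singular sets, thickened by $\rho$.

From $\operatorname{Re}\langle Ax,x\rangle=\operatorname{Re}\langle A^*x,x\rangle=\|Cx\|^2$ we obtain

$$\|CA^{-1}\|\le\sqrt K,\qquad \|A^{-1}C^*\|\le\sqrt K,\qquad \|CA^{-1}C^*\|\le1.$$

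Block elimination gives

$$\mathcal A^{-1}=\begin{pmatrix}\gamma^{-1}A^{-1}&-A^{-1}C^*\\ CA^{-1}&\gamma(I-CA^{-1}C^*)\end{pmatrix}.$$

Hence $\|\mathcal A^{-1}\|\lesssim\sqrt K+sK$.

The first block of $\mathcal A^{-1}(\gamma b,0)^T$ is $A^{-1}b$. Apply Theorem 4.2 to $\mathcal A$, with a tolerance equal to a sufficiently small fixed power of $1/n$. Since $\gamma$ and $\|\mathcal A^{-1}\|$ are polynomially bounded in $n$, this halves the residual of (1.1). The extra factor $\log n$ is absorbed in $n^\varepsilon$, and repetition on the residual completes the proof. ∎

For the skew-Hermitian half-step of the HSS iteration, no stability assumption is needed.

**Corollary 4.4.** *Let $S=sS_0$, where $s\ge0$ and $S_0$ is any skew-Hermitian piecewise $C^k$ stencil matrix. For all $\alpha,\varepsilon>0$, the system $(\alpha I+S)x=b$ can be solved to tolerance $\mathrm{tol}$ in*

$$O\Big(\Big(1+\frac{s}{\alpha n}\Big)N\,n^{1/k+\varepsilon}\log(1/\mathrm{tol})\Big)$$

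*operations.*

*Proof.* Divide the system by $\max\{\alpha,s\}$, and use $\|(\alpha I+S)^{-1}\|\le1/\alpha$ in Theorem 4.2. ∎

## 5. Application to the convection-diffusion equation

Let $\mathcal O\subset(0,1)^d$ be a Lipschitz domain, let $v\in C^\infty(\mathbb R^d;\mathbb R^d)$, and let $c_0\ge0$. These data are fixed. For $q\ge0$ we consider

$$-\Delta U+q\Big(v\cdot\nabla U+\tfrac12(\operatorname{div}v)\,U+c_0U\Big)=f\quad\text{in }\mathcal O,\qquad U=0\quad\text{on }\partial\mathcal O.$$

The convection term is in skew-symmetric form, which is the usual form when $\operatorname{div}v=0$.

Let $h=1/n$, and let $r=qh/2$ be the mesh Reynolds number. The unknowns sit at the points $y$ with $hy\in\mathcal O$, and all other grid values are zero. Centered differences, multiplied by $h^2$, give

$$A=L+2c_0rh\,I+rS_0. \tag{5.1}$$

Here $L$ is the standard $(2d+1)$-point negative Laplacian with diagonal $2d$, and

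$$(S_0x)(y)=\sum_{j=1}^d\Big[v_j\big(hy+\tfrac h2e_j\big)\,x(y+e_j)-v_j\big(hy-\tfrac h2e_j\big)\,x(y-e_j)\Big].$$

The matrix $S_0$ is skew-symmetric, so $A$ is positive definite.

**Theorem 5.1.** *For every $\varepsilon>0$, a system with the matrix (5.1) can be solved to tolerance $\mathrm{tol}$ in $O(N^{1+\varepsilon}\log(1/\mathrm{tol}))$ operations, with a constant independent of $n$ and $q$, in each of the following cases.*

(a) *$c_0>0$, the field $v$ is arbitrary, and $0\le q<\infty$.*

(b) *There is $\Phi\in C^\infty(\mathbb R^d)$ with $v\cdot\nabla\Phi\le-1$ in $\mathcal O$, and $0\le q\le n^2$.*

(c) *$\mathcal O=(0,1)^3$, $v(t)=e^{t_1+t_2+t_3}(t_1,t_2,t_3)$, and $0\le q\le n^2$.*

*In cases* (b) *and* (c), *the bound holds for $q>n^2$ with the additional factor $q/n^2$.*

*Proof.* We first estimate $\|A^{-1}\|$. The discrete Poincaré inequality gives $\|A^{-1}\|\lesssim n^2$ in all cases. In case (a), the reaction term also gives $r\|A^{-1}\|\lesssim n$. We claim that, in cases (b) and (c),

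$$r\|A^{-1}\|\lesssim n\log n+r. \tag{5.2}$$

In case (b), add a constant to $\Phi$ so that it is nonnegative on the unit cube. In case (c), take $\Phi(t)=\log(2/\|t\|)$, which also satisfies $v\cdot\nabla\Phi\le-1$ in $\mathcal O$. Write $\Phi_y=\Phi(hy)$. To each edge $(y,y')$, $y'=y+e_j$, that touches an unknown, assign the weight

$$W_{yy'}=v_j\big(h(y+y')/2\big)\,(\Phi_y-\Phi_{y'}).$$

On these edges, $0\le\Phi\lesssim\log n$. If $\bar y$ is an endpoint carrying an unknown, Taylor's formula gives

$$W_{yy'}=-h\,(v_j\partial_j\Phi)(h\bar y)+O(h/|\bar y|)=O(h).$$

Moreover, the second differences of $\Phi$ at $\bar y$ are $O(|\bar y|^{-2})$. In case (b), these estimates use only $h\le1/|\bar y|$. In case (c), they use $\|v(t)\|\lesssim\|t\|$ and $|\partial^\beta\Phi(t)|\lesssim\|t\|^{-|\beta|}$ for $\beta\ne0$.

Since $x(y)=0$ for $y_1\le0$, Hardy's inequality in the first coordinate gives

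$$\sum_y|x(y)|^2|y|^{-2}\le4\langle Lx,x\rangle. \tag{5.3}$$

Summing over the edges, we find

$$\operatorname{Re}\langle S_0x,\Phi x\rangle=\tfrac12\sum W_{yy'}\big(|x(y)|^2+|x(y')|^2-|x(y')-x(y)|^2\big).$$

The right side is at least

$$h\|x\|^2-O(h)\sum_y|x(y)|^2|y|^{-1}-O(h)\langle Lx,x\rangle.$$

By Young's inequality and (5.3), this is at least $\frac h2\|x\|^2-O(h)\langle Lx,x\rangle$. Similarly,

$$\operatorname{Re}\langle Lx,\Phi x\rangle=\tfrac12\sum(\Phi_y+\Phi_{y'})|x(y')-x(y)|^2+\tfrac12\sum(\Phi_{y'}-\Phi_y)\big(|x(y')|^2-|x(y)|^2\big).$$

The first sum is nonnegative. By summation by parts and (5.3), the second is $O(\langle Lx,x\rangle)$. The reaction term contributes a nonnegative amount, and $\langle Lx,x\rangle\le\operatorname{Re}\langle Ax,x\rangle$. Altogether,

$$rh\|x\|^2\lesssim(\log n+rh)\,\|Ax\|\,\|x\|,$$

which proves (5.2).

Now divide $A$ by $\max\{1,r\}$, and extend it by the identity to all of $\Omega$. Its Hermitian part is $C^*C$, where $C$ has $d+1$ components. The first $d$ are scaled backward differences of the restriction of $x$ to the domain. The last is diagonal and accounts for the reaction term and the exterior identity. Both $C$ and $S_0$ are piecewise $C^k$ for every $k$, uniformly in $q$.

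Theorem 4.3 thus applies with $s=\min\{1,r\}$. By the preceding estimates, $K$ can be chosen so that $\sqrt K+sK\lesssim n$ in case (a), and $\sqrt K+sK\lesssim n\log n+r$ in cases (b) and (c). Since $r/n=q/(2n^2)$, the theorem follows on taking $k$ large. ∎

Case (b) contains the constant-coefficient model problem of [2]. Case (c) is the velocity field of the variable-coefficient test in [2], which has a stagnation point at a corner. For $d=3$ and $q\le n^2$, the work is $O(n^{3+\varepsilon})$ per digit in both cases. This compares with the bound $O(n^4\log n)$ obtained in [2] for constant coefficients.

## 6. Conclusion and remarks

For piecewise smooth stencils, all but about $N/\sqrt n$ windowed Fourier coefficients of the solution of the regularized normal equations are determined locally, to any polynomial accuracy. This holds after a piecewise polynomial approximation of the coefficients, and it requires no information about the symbol. It yields almost linear work for every such system with $\|A^{-1}\|=O(n)$, including all shifted skew-Hermitian systems with relative shift of order at least $1/n$. Combined with the Hermitian/skew-Hermitian splitting, it also covers the convection-diffusion problems of Theorem 5.1.

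The results have three limitations. First, the constants grow quickly as $\varepsilon$ decreases. We have neither analyzed rounding errors nor implemented the method, and we make no claim about its speed at practical grid sizes. Second, coefficients with only $k$ derivatives incur the factor $n^{1/k}$. Third, the bounds are not almost linear when $K$, or $\sqrt K+sK$, exceeds $n$ by a power of $n$. Recirculating flows at high Péclet number without a reaction term are an example, and we leave them open.

## Appendix

The following lemma is a simple form of the known stability of Chebyshev iteration under inexact solves; compare [13].

**Lemma A.1.** *Let $M$ and $D$ be Hermitian positive definite, with $\lambda_1D\le M\le\lambda_2D$ for given $\lambda_1,\lambda_2>0$. Suppose that $\lambda_1^{-1}$, $\lambda_2$, $\|M^{\pm1}\|$, and $\|D^{\pm1}\|$ are bounded by a fixed power of $n$. For every $c$ there is a $c'$ with the following property. If $Mv$ and $D^{-1}v$ can be computed with errors $O(n^{-c'}\|v\|)$, then $M^{-1}f$ can be computed with error $O(n^{-c}\|f\|)$ from $O(\sqrt{\lambda_2/\lambda_1}\,\log n)$ such products and vector updates.*

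*Proof.* We may assume that $\lambda_2\ge2\lambda_1$. Put

$$Z=\frac{(\lambda_1+\lambda_2)I-2D^{-1}M}{\lambda_2-\lambda_1},\qquad
\varrho=\frac{\sqrt{\lambda_2}-\sqrt{\lambda_1}}{\sqrt{\lambda_2}+\sqrt{\lambda_1}}.$$

The matrix $Z$ is a self-adjoint contraction in the $D$-inner product. The generating function of the Chebyshev polynomials $T_j$ gives

$$M^{-1}f=\frac1{\sqrt{\lambda_1\lambda_2}}\Big(v_0+2\sum_{j\ge1}\varrho^jv_j\Big),\qquad v_j=T_j(Z)D^{-1}f.$$

Truncation after $J=O(\sqrt{\lambda_2/\lambda_1}\,\log n)$ terms gives the required accuracy. We compute the terms from $v_1=Zv_0$ and $v_{j+1}=2Zv_j-v_{j-1}$.

An error committed in this recurrence is propagated by a Chebyshev polynomial of the first or second kind in $Z$, whose $D$-norm is at most $J+1$. Suppose that the error in $v_0$, and the error committed at each step, are at most $\delta$ times the $D$-norm of the current vector. If $(J+1)^2\delta\le\frac12$, induction shows that all computed vectors have $D$-norm at most $2\|v_0\|_D$ and error at most $2(J+1)^2\delta\|v_0\|_D$.

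The number $J$, the coefficients of the series, and the factors relating the $D$-norm to the Euclidean norm are all bounded by fixed powers of $n$. A sufficiently large $c'$ therefore proves the lemma. ∎
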